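# On the Derivative of the Posterior in Undominated Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Freedman showed that the map from priors to posteriors is Fréchet differentiable in variation norm when the model is dominated and the likelihood is bounded. We drop both assumptions, for models on standard Borel spaces. At almost every observation, relative to the prior predictive law, either a suitable version of the map is differentiable or every version has the largest possible oscillation. A converse follows: the derivative exists almost everywhere, for every prior, exactly when the model is the sum of a dominated part with bounded likelihood and a part that reveals the parameter. We also find the norm of the derivative, the possible limit points of the posteriors, and a weaker derivative that always exists. An application is given to estimates of location with a symmetrized Dirichlet prior, at fixed sample size.

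## 1. Sensitivity of Bayes rules

A prior can be specified only approximately, so it matters whether a small change in the prior makes a small change in the posterior. For coin tossing this is clear from Bayes' formula, which gives the posterior as a ratio of two bounded linear functions of the prior.

Diaconis and Freedman (1986a), cited below as DF, proved a general theorem of this kind. Suppose the sampling distributions have densities $f(x|\theta)$ relative to one σ-finite measure, and $f(x|\cdot)$ is bounded at the observed $x$. Scale $f$ to have integral 1 under the prior $\mu$. Theorem 4 of DF says that the map $T$ from priors to posteriors is Fréchet differentiable at $\mu$. The norm of the derivative is at most $\sup f$, and at least the supremum of $f$ off the atoms of $\mu$.

DF also give an undominated example where $T$ is discontinuous. The parameter lies on a circle of length 10, and the observation is $\theta+1$ or $\theta-1$ with equal chance. The prior density is perturbed by a narrowing bump that keeps traveling around the circle. They announce that a Gateaux derivative exists much more generally.

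Sensitivity to the prior now has a large literature. An early computation is in Huber (1973). Derivatives are developed as diagnostics by Ruggeri and Wasserman (1993) and Gustafson and Wasserman (1995). Continuity and Lipschitz bounds are proved by Basu, Jammalamadaka and Liu (1998) and Sprungk (2020), and lower bounds by Cvetković and Lie (2025). This work starts from a likelihood function, generally a bounded one. That excludes sampling under a Dirichlet prior, normal mixtures with unknown scale, and the problem of infinitely many normal means.

For undominated models, Macci (1997) studies the priors whose posteriors are absolutely continuous with respect to the prior. Owhadi, Scovel and Sullivan (2015) obtain extreme instability by choosing a worst-case prior after the data are seen. We know of no earlier necessary and sufficient condition for $T$ to be continuous or differentiable in a general model.

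This paper gives such conditions, and so sharpens Theorem 4 of DF into a characterization. Section 2 treats one prior at a time, and then all priors at once. Section 3 describes what happens when the derivative fails to exist. Section 4 applies the ideas to the location problem that DF used for their inconsistency results. Proofs are in the appendices.

Some ideas are borrowed. The traveling bump is the model for our negative results, and the reduction of the norm to pairs of point masses is stated in DF, Appendix B. There is also a linear precedent for Theorem 1: operators that turn norm convergence into almost everywhere convergence are integral operators. See Bukhvalov (1974) and Gretsky and Uhl (1981) for theorems of that type. We do not use those theorems.

## 2. When the derivative exists

Let $\Theta$ and $\mathcal X$ be Borel subsets of complete separable metric spaces, where $\Theta$ has at least two points. Let $Q_\theta$ be a probability on $\mathcal X$, Borel in $\theta$. The observation $x$ may be a whole sample. Write $\|\cdot\|$ for the variation norm, so mutually singular probabilities are at distance 2. For a finite measure $\nu$ on $\Theta$, let $P_\nu=\int Q_\theta\,\nu(d\theta)$, and let $\nu_x$ be a regular conditional distribution of $\theta$ given $x$.

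Fix a prior $\mu$ and put $P=P_\mu$. Unless otherwise stated, "a.e." refers to $P$. Let $D_x(\nu)$ be the density of the part of $P_\nu$ that is absolutely continuous with respect to $P$, and let $N_x(\nu)=D_x(\nu)\nu_x$. These replace the denominator and numerator in Bayes' formula. For bounded Borel $g\ge0$ we have $P_{g\nu}(dx)=(\int g\,d\nu_x)P_\nu(dx)$, so

$$\int g\,dN_x(\nu)=D_x(g\nu)\quad\text{a.e.}\tag{2.1}$$

Hence $N_x(g\nu)=gN_x(\nu)$ a.e., and $N$ and $D$ extend linearly to signed measures, up to null sets.

A *version* of the posterior assigns a probability $T_x(\nu)$, Borel in $x$, to each prior $\nu$, in such a way that

$$D_x(\nu)\,T_x(\nu)=N_x(\nu)\quad\text{a.e.}\tag{2.2}$$

Every choice of regular conditional distributions is a version. A version need be correct only for $P$-almost all $x$, and the exceptional set may depend on $\nu$.

For signed measures $\delta$ of total mass 0, the candidate for the derivative is

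$$\dot T_x(\delta)=N_x(\delta)-D_x(\delta)\mu_x .$$

If $\nu=\mu+\delta$ is a prior, the remainder is $r_x(\delta)=T_x(\nu)-\mu_x-\dot T_x(\delta)$. Rearranging (2.2) gives, a.e.,

$$T_x(\nu)-\mu_x=N_x(\delta)-D_x(\delta)T_x(\nu),\qquad r_x(\delta)=-D_x(\delta)\,[T_x(\nu)-\mu_x].\tag{2.3}$$

Let $L(x)$ be the essential supremum of $D_x(\nu)$ over all priors $\nu$. This is the least measurable function, up to null sets, that is a.e. above each $D_x(\nu)$. Let $I$ be the largest Borel set, up to null sets, on which $N_x(\nu)=D_x(\nu)\mu_x$ a.e. for each $\nu$; it exists by Lemma A.1. On $I$ the prior is irrelevant. Split the rest of $\mathcal X$ into

$$R=\{L<\infty\}\setminus I,\qquad W=\{L=\infty\}\setminus I .$$

**THEOREM 1.** *The following hold for every model and every prior $\mu$.*

*(a) For a.e. $x\in I$, $\mu_x$ is a point mass. On $I$, $T_x(\nu)=\mu_x$ is a version, and its derivative is 0.*

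*(b) There is a jointly Borel $f(x|\theta)\ge 0$ such that, for each $\nu$, $N_x(\nu)=f(x|\cdot)\nu$ a.e. on $R$. So Bayes' formula with likelihood $f$ gives a version on $R$. For a.e. $x\in R$, $\sup_\theta f(x|\theta)=L(x)$, and this version is Fréchet differentiable at $\mu$, with*

$$\|r_x(\delta)\|\le L(x)^2\|\delta\|^2\quad\text{for all priors }\mu+\delta .$$

*If some point $a$ has $f(x|a)>L'(x):=\sup_{\theta\ne a}f(x|\theta)$, then*

$$\|\dot T_x\|=L(x)-[L(x)-L'(x)]\,\mu_x\{a\}.$$

*Otherwise, $\|\dot T_x\|=L(x)$.*

*(c) There is a sequence of priors $\mu_k$, with $\mu\ll\mu_k$ and $\|\mu_k-\mu\|\to0$, such that for every version and a.e. $x\in W$,*

$$\limsup_{j,k\to\infty}\|T_x(\mu_j)-T_x(\mu_k)\|=2 .$$

This is a zero–two law. Off $W$, the posterior is differentiable in the prior. On $W$, nearly identical priors give nearly singular posteriors, and one sequence of priors, fixed before the data are seen, serves for almost all $x$.

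The next result identifies the models for which $W$ is always null.

**THEOREM 2.** *The following are equivalent.*

*(i) For every prior $\mu$, some version is norm continuous at $\mu$ for $P_\mu$-almost all $x$.*

*(ii) For every prior $\mu$, some version is Fréchet differentiable at $\mu$ for $P_\mu$-almost all $x$.*

*(iii) There are a σ-finite measure $\lambda$, a jointly Borel $f\ge0$, and nonnegative measures $M_\theta$, Borel in $\theta$, with*

$$Q_\theta(dx)=f(x|\theta)\lambda(dx)+M_\theta(dx),\qquad \sup_\theta f(x|\theta)<\infty\ \text{ for all }x.$$

*Moreover, the mixtures $M_\nu=\int M_\theta\,\nu(d\theta)$ satisfy $M_\nu\perp\lambda$ for every prior $\nu$, and $M_\nu\perp M_{\nu'}$ whenever $\nu\perp\nu'$.*

The last condition is what we mean by revealing the parameter: data from $M$ distinguish perfectly between any two mutually singular priors. Apart from such data, both assumptions of DF are necessary, even for continuity.

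**REMARKS.** (1) In a dominated model, $L(x)\le\sup_\theta f(x|\theta)/\int f(x|\theta)\,\mu(d\theta)$ a.e. So $W$ is null under the assumptions of DF. The proof of the norm formula works for any bounded likelihood scaled to have integral 1, and closes the gap between their two bounds.

(2) If the densities are positive and continuous in $\theta$, equality holds in (1) and $I$ is null. Then $W$ is the set where the likelihood is unbounded. For the mixture $\frac12N(0,1)+\frac12N(m,\sigma^2)$, with $m$ and $\sigma>0$ unknown, $P(W)=1$ for every prior and sample size.

(3) Almost every $x$ for which $\mu_x$ is neither a point mass nor absolutely continuous with respect to $\mu$ lies in $W$. This covers the circle example.

(4) The set $I$ and the term $M_\theta$ cannot be omitted. Take $Q_\theta$ to be the point mass $\delta_\theta$.

## 3. Limit points, and a weaker derivative

It is possible to say exactly where the posteriors can go. As in Appendix A of DF, regard $\Theta$ as a dense Borel subset of a compact metric space $\bar\Theta$. Give the measures on $\bar\Theta$ the weak-star topology. Let $\mathcal U$ be a countable base of nonempty open sets in $\bar\Theta$. Define $L_U$ in the same way as $L$, using only priors carried by $U$. Put

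$$S(x)=\{\theta\in\bar\Theta: L_U(x)>0\text{ whenever }\theta\in U\in\mathcal U\},$$

$$K(x)=\{\theta\in\bar\Theta: L_U(x)=\infty\text{ whenever }\theta\in U\in\mathcal U\}.$$

These sets are compact. Informally, $S(x)$ consists of the parameters not ruled out by $x$, and $K(x)$ of those near which the likelihood is unbounded.

Let $A_x$ be the part of $\mu_x$ that is absolutely continuous with respect to $\mu$. If $A_x\ne0$, let $C(x)$ be the set of probabilities $cA_x+\rho$, where $c\ge0$ and $\rho$ is a nonnegative measure carried by $K(x)$. If $A_x=0$, let $C(x)$ be the set of all probabilities on $S(x)$.

**THEOREM 3.** *(a) Let $\mu_k$ be priors with $\|\mu_k-\mu\|\to0$ and $P\ll P_{\mu_k}$. For a.e. $x$, every weak-star limit point of $T_x(\mu_k)$ lies in $C(x)$.*

*(b) There is one such sequence, with $\mu\ll\mu_k$, whose set of limit points is all of $C(x)$ for a.e. $x$.*

*Both statements hold for every version.*

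In each of the following examples, every probability on $\Theta$ is a limit point.

**EXAMPLE 1.** Let $x$ be a finite sample from an unknown distribution $F$ on the line. Let $\mu$ be Dirichlet, with a continuous parameter measure of full support. The posterior is Dirichlet and has full support (Ferguson, 1973, 1974), so $S(x)=\bar\Theta$. It is carried by the $\mu$-null set $\{F:F\{x_1\}>0\}$, so $A_x=0$.

**EXAMPLE 2.** Let $x_1,x_2,\dots$ be independent, with $x_i\sim N(\theta_i,1)$ and $\theta\in\ell^2$. Let $\mu$ be any prior. This model is dominated. Every open ball contains points $\theta+se_i$ for all $i$, where $s>0$, $e_i$ is the $i$th unit vector, and $\theta$ has finitely many nonzero coordinates. For large $i$, the likelihood ratio of $\theta+se_i$ to $\theta$ is $\exp(sx_i-s^2/2)$. This is a.e. unbounded, so $K(x)=\bar\Theta$.

On the other hand, any one small perturbation does harm only on a small set of $x$. This leads to a derivative that needs no assumptions.

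**THEOREM 4.** *The following hold for every model and every prior $\mu$.*

*(a) For every version, every prior $\mu+\delta$, and $0<p\le1$,*

$$\Big(\int\|r_x(\delta)\|^p\,P(dx)\Big)^{1/p}\le2\,\|\delta\|^{\min(2,\,1/p)} .$$

*Thus $\dot T$ is a Fréchet derivative in $p$th mean for each $p<1$. In the circle example, the exponent cannot be improved for any $p\le1$.*

*(b) For each prior $\nu$, $\varepsilon^{-1}[T_x(\mu+\varepsilon(\nu-\mu))-\mu_x]\to\dot T_x(\nu-\mu)$ in norm as $\varepsilon\downarrow0$. The convergence holds in mean for every version, and a.e. for a suitable one.*

*(c) If $\sum_k\|\mu_k-\mu\|<\infty$, then $\|T_x(\mu_k)-\mu_x\|\to0$ a.e., for every version.*

Part (b) is a Gateaux derivative of the kind announced by DF. It amounts to the familiar formula for the posterior of a mixture, as in Berger and Berliner (1986), and is included for comparison with (a).

## 4. Estimates of location

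Let $X_i=\theta+\varepsilon_i$ for $i=1,\dots,n$, where the errors are independent with an unknown symmetric distribution $F$. For the prior, $\theta$ is standard normal and independent of $F$. Let $\beta$ be the symmetrized Dirichlet prior for $F$: draw a distribution from the Dirichlet whose parameter is the standard Cauchy, and average it with its reflection about 0. Diaconis and Freedman (1986a, b) show that the posterior mean of $\theta$ can be inconsistent as $n\to\infty$.

Here the sample stays fixed. We perturb only the prior for $F$, keeping $\theta$ standard normal and independent of $F$. Write $\hat\theta(\beta',x)$ for the posterior mean of $\theta$ when $F$ has prior $\beta'$.

**THEOREM 5.** *Let $\eta_1,\eta_2,\dots$ be positive numbers.*

*(a) Suppose $\sum\eta_k<\infty$ and $\|\beta_k-\beta\|\le\eta_k$. For each $n$, $\hat\theta(\beta_k,x)\to\hat\theta(\beta,x)$ for Lebesgue almost all $x\in\mathbb R^n$.*

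*(b) Suppose $\sum\eta_k=\infty$. There are priors $\beta_k$ equivalent to $\beta$, with $\|\beta_k-\beta\|\le\eta_k$ and $\|\beta_k-\beta\|\to0$, having the following property. For each $n\ge3$ and Lebesgue almost all $x\in\mathbb R^n$, every real number is a limit point of $\hat\theta(\beta_k,x)$.*

In particular, no weaker condition on the distances alone can replace summability in Theorem 4(c); the proof shows that the posteriors themselves fail to converge.

## APPENDIX A

**The zero–two law.** We prove Theorem 3 and then Theorem 1. The first step is to reduce to countably many priors.

Let $\mathcal A$ be the countable field generated by $\mathcal U$. For each $B\in\mathcal A$ that meets $\Theta$, the essential supremum of $D_x(\nu)$ over priors carried by $B$ is the supremum over a countable subfamily. Choose such subfamilies. Let $\mathcal V$ be the smallest set of measures that contains them and $\mu$, and is closed under sums, nonnegative rational multiples, and restriction to sets in $\mathcal A$. This set is countable. After discarding a null set of $x$, we have

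$$N_x(\nu+s\nu')=N_x(\nu)+sN_x(\nu'),\qquad N_x(1_B\nu)=1_BN_x(\nu),\qquad N_x(\mu)=\mu_x\tag{A.1}$$

for all $\nu,\nu'\in\mathcal V$, rational $s\ge0$ and $B\in\mathcal A$. We may take

$$L_B(x)=\sup\{D_x(\nu)/\|\nu\|:\ 0\ne\nu\in\mathcal V,\ \nu\text{ carried by }B\},$$

where an empty supremum is 0, and $L=L_{\bar\Theta}$. By (A.1), $L_{B\cup B'}=\max(L_B,L_{B'})$. By (2.1), for any finite measure $\nu$ and a.e. $x$,

$$N_x(\nu)(B)\le L_B(x)\,\nu(B)\quad\text{for all }B\in\mathcal A.\tag{A.2}$$

We may assume (A.2) for all remaining $x$ when $\nu\in\mathcal V$.

**LEMMA A.1.** *(a) For each $\nu$, $N_x(\nu)$ is carried by $S(x)$ a.e.*

*(b) $K(x)$ is empty if and only if $L(x)<\infty$.*

*(c) The set of $x$ for which $S(x)$ is a single point is Borel, and has the property defining $I$.*

**PROOF.** The complement of $S(x)$ is the union of the $U\in\mathcal U$ with $L_U(x)=0$. So (a) follows from (A.2). In particular, $S(x)$ is not empty.

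If $K(x)$ is empty, finitely many $U$ with $L_U(x)<\infty$ cover $\bar\Theta$, so $L(x)<\infty$. The converse is clear.

For (c), $S(x)$ has two points exactly when $L_U(x)>0$ and $L_{U'}(x)>0$ for some disjoint $U,U'\in\mathcal U$. This is a Borel condition. When it holds, there are $\nu,\nu'\in\mathcal V$ for which $N_x(\nu)$ and $N_x(\nu')$ are nonzero and mutually singular. They cannot both be multiples of $\mu_x$. When $S(x)$ is one point, (a) shows that each $N_x(\nu)$ is a.e. a multiple of the point mass $\mu_x$. □

The next lemma constructs perturbations for one $x$ at a time.

**LEMMA A.2.** *Fix $x$ outside the discarded set. Let $\tau\in C(x)$, let $G$ be a weak-star neighborhood of $\tau$, and let $\varepsilon>0$. Some $\nu\in\mathcal V$ has*

$$\mu\ll\nu,\qquad\|\nu-\mu\|<\varepsilon,\qquad D_x(\nu)>0,\qquad N_x(\nu)/D_x(\nu)\in G .$$

**PROOF.** We need two approximations.

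First, the singular part of the posterior can be almost removed at little cost. Choose a Borel set $Z$ with $\mu(Z)=0$ and $A_x=1_{Z^c}\mu_x$. Choose $B\in\mathcal A$ with $(\mu+\mu_x)(B\triangle Z)$ small, and a small rational $s>0$. Put

$$\nu_0=1_{B^c}\mu+s1_B\mu .$$

Then $\nu_0\in\mathcal V$, $\mu\ll\nu_0$ and $D_x(\nu_0)>0$. By (A.1), both $\|\nu_0-\mu\|$ and $\|N_x(\nu_0)-A_x\|$ can be made arbitrarily small.

Second, every finite measure $\rho$ on $S(x)$ is a weak-star limit of measures $N_x(\sigma)$ with $\sigma\in\mathcal V$. If $\rho$ is carried by $K(x)$, we can also arrange that $\|\sigma\|\to0$. By additivity and the density of finitely supported measures, it is enough to treat $\rho=b\delta_\theta$. Take a small $U\in\mathcal U$ containing $\theta$. Some $\sigma\in\mathcal V$ carried by $U$ has $D_x(\sigma)>0$. If $\theta\in K(x)$, the ratio $D_x(\sigma)/\|\sigma\|$ can be made arbitrarily large. Multiply $\sigma$ by a rational number to bring $D_x(\sigma)$ close to $b$. Since $N_x(\sigma)$ is carried by $U$, the claim follows.

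Suppose $A_x\ne0$ and $\tau=cA_x+\rho$. We may assume $c>0$, since such $\tau$ are dense in $C(x)$. Take $\nu=\nu_0+\sigma$, with $\|\sigma\|$ small and $N_x(\sigma)$ close to $\rho/c$. Then $N_x(\nu)$ is close to $\tau/c$.

Suppose $A_x=0$. Choose $\sigma$ with $N_x(\sigma)$ close to $\tau$. Next choose a rational $q>0$ with $q\|\sigma\|<\varepsilon/2$. Finally choose $\nu_0$ with $\|\nu_0-\mu\|<\varepsilon/2$ and $\|N_x(\nu_0)\|/q$ small. For $\nu=\nu_0+q\sigma$, the measure $N_x(\nu)/q$ is close to $\tau$. □

These perturbations can be assembled into one sequence.

**LEMMA A.3.** *Let $\mathcal V_1,\mathcal V_2,\dots$ be nonempty countable sets. For each member $\nu$ and each $i\ge1$, let $E_i(\nu)\subset\mathcal X$ be Borel. There is a sequence $\nu_k$, made of finitely many members of $\mathcal V_1$, then finitely many members of $\mathcal V_2$, and so on, with this property for a.e. $x$ and all $i$: if every $\mathcal V_j$ has a member $\nu$ with $x\in E_i(\nu)$, then $x\in E_i(\nu_k)$ infinitely often.*

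**PROOF.** Choose a finite nonempty $\mathcal W_j\subset\mathcal V_j$ with

$$\sum_{i\le j}P\Big(\bigcup_{\nu\in\mathcal V_j}E_i(\nu)\setminus\bigcup_{\nu\in\mathcal W_j}E_i(\nu)\Big)<2^{-j}.$$

List $\mathcal W_1,\mathcal W_2,\dots$ in order and apply the Borel–Cantelli lemma. □

**PROOF OF THEOREM 3.** (a) We have $D_x(\mu_k)>0$ a.e. If $A_x=0$, the result follows from Lemma A.1(a). So suppose $A_x\ne0$.

Write $\mu\wedge\mu_k=g_k\mu$, with $0\le g_k\le1$. For a.e. $x$, $N_x(\mu_k)\ge g_k\mu_x\ge g_kA_x$. Thus

$$N_x(\mu_k)=g_kA_x+\rho_k,\qquad\rho_k\ge0 .$$

Since $g_k\to1$ in $\mu$-probability and $A_x\ll\mu$, we have $g_kA_x\to A_x$ in norm.

Let $U\in\mathcal U$ have $L_U(x)<\infty$. By (A.2), $\mu_x\le L_U(x)\mu$ on $U$, so $\mu_x=A_x$ on $U$. Applying (A.2) to the positive and negative parts of $\mu_k-\mu$ gives

$$|N_x(\mu_k)(U)-\mu_x(U)|\le L_U(x)\|\mu_k-\mu\|\to0 .$$

Hence $\rho_k(U)\to0$.

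Now $\liminf D_x(\mu_k)\ge\|A_x\|>0$. So any subsequence has a further subsequence along which $1/D_x(\mu_k)\to c<\infty$ and $\rho_k/D_x(\mu_k)\to\rho$ weak-star. Along it, $T_x(\mu_k)\to cA_x+\rho$. Each $U$ as above is open, so $\rho(U)=0$. Therefore $\rho$ is carried by $K(x)$.

(b) Let $G_1,G_2,\dots$ be a base for the probabilities on $\bar\Theta$. Apply Lemma A.3 with

$$\mathcal V_j=\{\nu\in\mathcal V:\mu\ll\nu,\ \|\nu-\mu\|<1/j\},$$

$$E_i(\nu)=\{x:D_x(\nu)>0,\ N_x(\nu)/D_x(\nu)\in G_i\}.$$

Put $\mu_k=\nu_k/\|\nu_k\|$. Then $\mu_k\to\mu$ in norm. By Lemma A.2, for a.e. $x$, the posteriors visit infinitely often each $G_i$ that meets $C(x)$. Together with (a), this proves (b). □

We use the following theorem of Doob; see Dellacherie and Meyer (1982, V.58). Given two measurable families of finite measures on a standard Borel space, the density of the absolutely continuous part of the first with respect to the second can be chosen jointly measurable.

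**PROOF OF THEOREM 1.** Part (a) is contained in Lemma A.1.

(b) Let $f(x|\theta)$ be a jointly Borel density for the $P$-absolutely continuous part of $Q_\theta$. For each $\theta$, $f(x|\theta)=D_x(\delta_\theta)\le L(x)$ a.e. So we may replace $f$ by $\min(f,L)$.

Fix $\nu$. By (A.2), $N_x(\nu)\ll\nu$ for a.e. $x\in R$. Choose a Borel $E\subset R$, with $P(R\setminus E)=0$, on which the singular part of $P_\nu$ vanishes and $N_x(\nu)=g(x,\cdot)\nu$ for a jointly Borel $g$. On $\Theta\times E$,

$$\nu(d\theta)Q_\theta(dx)=N_x(\nu)(d\theta)P(dx)=g(x,\theta)\,\nu(d\theta)P(dx).$$

For $\nu$-almost all $\theta$, therefore, $Q_\theta=g(\cdot,\theta)P$ on $E$, and $g(\cdot,\theta)=f(\cdot|\theta)$ a.e. on $E$. By Fubini's theorem, $N_x(\nu)=f(x|\cdot)\nu$ a.e. on $R$.

Applying this to each $\nu\in\mathcal V$ gives $\sup_\theta f=L$ and $\int f\,d\mu=1$ a.e. on $R$. The case $\nu=\mu$ also gives

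$$1_RQ_\theta\ll P\quad\text{for }\mu\text{-almost all }\theta.\tag{A.3}$$

Fix a good $x\in R$, and drop it from $f$ and $L$. Put $T_x(\nu)=f\nu/\int f\,d\nu$, or $\mu_x$ if the denominator is 0. Then (2.3) holds for all $\nu$ at once, with $N_x(\delta)=f\delta$. Since $0\le f\le L$ and $\delta$ has mass 0,

$$|D_x(\delta)|\le L\|\delta\|/2,\qquad\|N_x(\delta)\|\le L\|\delta\| .$$

The bound on the remainder follows from (2.3).

Every $\delta$ of mass 0 and norm 1 is a mixture of measures $\frac12(\delta_a-\delta_b)$ with $a\ne b$. So these suffice for computing the norm. Label the points so that $f(a)\ge f(b)$. The measure

$$\dot T_x(\delta_a-\delta_b)=f(a)\delta_a-f(b)\delta_b-[f(a)-f(b)]\mu_x$$

has mass 0 and is nonpositive off $\{a\}$. Its norm is twice its mass at $a$. Hence

$$\|\dot T_x\|=\sup\{f(a)-[f(a)-f(b)]\mu_x\{a\}:\ a\ne b,\ f(a)\ge f(b)\}.$$

The quantity in braces lies between $f(b)$ and $f(a)$. If $f(a)>L'$, pairs containing $a$ give the supremum $L-(L-L')\mu_x\{a\}\ge L'$, while other pairs give at most $L'$. If there is no such $a$, there are distinct points at which both values of $f$ are arbitrarily close to $L$, and the supremum is $L$.

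(c) The statement involves only the Borel structure of $\Theta$. We may therefore change the topology by making each atom of $\mu$ an isolated point; there are only countably many. An atom $t$ is then isolated in $\bar\Theta$ too, and $L_{\{t\}}\le1/\mu\{t\}$. Thus $K(x)$ contains no atom of $\mu$.

Take the sequence from Theorem 3(b), and let $x\in W$. By Lemma A.1, $S(x)$ has at least two points and $K(x)$ is not empty. If $A_x=0$, then $C(x)$ contains two different point masses. If $A_x\ne0$, it contains $A_x/\|A_x\|$ and $\delta_t$ for some $t\in K(x)$, and $A_x\{t\}=0$. In either case the posteriors have two mutually singular limit points. The norm is weak-star lower semicontinuous, which gives (c). □

**REMARK.** The need for domination is not an artifact of the variation norm. Suppose $\mu_x$ is neither a point mass nor absolutely continuous with respect to $\mu$. Then some $\mu$-null set $Z$ has $0<\mu_x(Z)<1$. Approximate $Z$ by $B\in\mathcal A$ relative to $\mu+\mu_x$. The posterior for $(1+1_B)\mu$ is at distance $2b(1-b)/(1+b)$ from $\mu_x$, where $b=\mu_x(B)$.

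Apply Lemma A.3, letting $\mathcal V_j$ consist of these measures with $\mu(B)<1/j$, and letting $E_i$ be the event that the distance exceeds $1/i$. This gives priors with $\frac12\le d\mu_k/d\mu\le2$ and $d\mu_k/d\mu\to1$ in $\mu$-probability, whose posteriors fail to converge in norm to $\mu_x$ at almost every such $x$. These priors converge to $\mu$ in Hellinger distance, relative entropy and chi-squared distance.

## APPENDIX B

**Models with a derivative at every prior.** By Theorem 1, conditions (i) and (ii) of Theorem 2 each say that $P(W)=0$ for every prior. The main task is to produce a single dominating measure from this.

Fix $B\in\mathcal A$ such that $B$ and $B^c$ both meet $\Theta$. Let $Y_B$ be the standard Borel space of pairs $t=(\nu_t,\nu_t')$ of priors carried by $B$ and $B^c$ respectively. Define the *overlap*

$$O_t=P_{\nu_t}\wedge P_{\nu_t'} .$$

It is Borel in $t$, by Doob's theorem.

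**LEMMA B.1.** *Let $m$ be a probability on $Y_B$. Suppose the prior $\mu$ satisfies $\mu\ge c\int(\nu_t+\nu_t')\,m(dt)$ for some $c>0$, and $P(W)=0$. Then $O_t\ll1_RP$ for $m$-almost all $t$.*

**PROOF.** The measure $c\int O_t\,m(dt)$ is below both $\mu_x(B)P(dx)$ and $\mu_x(B^c)P(dx)$. At almost every $x\notin R$, $\mu_x$ is a point mass, so one of these two densities vanishes. Thus $O_t$ is carried by $R$ for $m$-almost all $t$.

The exceptional set in (A.3) is $\nu_t$-null for $m$-almost all $t$. For such $t$, $1_RO_t\le1_RP_{\nu_t}\ll P$. □

The next proof uses a standard Cantor construction from descriptive set theory.

**LEMMA B.2.** *If $P(W)=0$ for every prior, then $\{O_t:t\in Y_B\}$ is separable in norm.*

**PROOF.** Suppose not. Then there are $\varepsilon>0$ and an uncountable $Y_0\subset Y_B$ with $\|O_s-O_t\|>\varepsilon$ for all distinct $s,t\in Y_0$.

Countably many real Borel functions on a standard Borel space are continuous for some Polish topology with the same Borel sets (Kechris, 1995, Theorem 13.11). Apply this to $t\mapsto O_t(E)$, where $E$ runs through a countable field generating the Borel sets of $\mathcal X$. Then $\|O_s-O_t\|$ is a supremum of continuous functions, so

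$$\Gamma=\{(s,t):\|O_s-O_t\|>\varepsilon\}$$

is open. After removing countably many points, we may assume $Y_0$ has no isolated points.

An open set $G$ that meets $Y_0$ contains two points of $Y_0$. These have arbitrarily small open neighborhoods $G_0,G_1$, with closures inside $G$, such that $G_0\times G_1\subset\Gamma$. Repeat inside $G_0$ and $G_1$, and so on, with diameters tending to 0 in a complete metric. This gives a continuous injection of $\{0,1\}^{\mathbb N}$ into $Y_B$. Every pair of distinct points in its image lies in $\Gamma$.

Let $m$ be the image of fair coin tossing, and let $\mu=\frac12\int(\nu_t+\nu_t')\,m(dt)$. Since $m$ has no atoms, Lemma B.1 gives uncountably many elements of $L^1(P)$ at mutual distances greater than $\varepsilon$. But $L^1(P)$ is separable. □

**PROOF OF THEOREM 2.** Assume $P(W)=0$ for every prior. By Lemma B.2, there are pairs $(\nu_i,\nu_i')$, $i\ge1$, whose overlaps are norm dense in the set of all overlaps, as $B$ ranges over $\mathcal A$. Let

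$$\mu=\sum_i2^{-i-1}(\nu_i+\nu_i').$$

For this prior, take $R$ and $f$ from the proof of Theorem 1, and set $f=0$ off $R$. Put $\lambda=1_RP$ and $M_\theta=Q_\theta-f(\cdot|\theta)\lambda$. Then $M_\theta\ge0$, and $f$ is bounded in $\theta$ for each $x$.

By Theorem 1(b), $\int f(x|\theta)\,\nu(d\theta)=D_x(\nu)$ a.e. on $R$. Thus $M_\nu\perp\lambda$ for every $\nu$.

Apply Lemma B.1 with $m$ a point mass. It shows that the overlap of each $(\nu_i,\nu_i')$ is absolutely continuous with respect to $\lambda$. By density, so is every overlap. Suppose $\nu$ and $\nu'$ are carried by $B$ and $B^c$, with $B\in\mathcal A$. Then $M_\nu\wedge M_{\nu'}$ is below an overlap and is singular to $\lambda$, so it is 0.

For general $\nu\perp\nu'$, restriction to $B$ and $B^c$ now gives

$$\|M_\nu\wedge M_{\nu'}\|\le\nu(B^c)+\nu'(B)\quad\text{for all }B\in\mathcal A .$$

The right side can be made arbitrarily small. This proves (iii).

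Conversely, assume (iii) and fix $\mu$. Let $Z$ be a $\lambda$-null Borel set carrying $M_\mu$. Off $Z$ we have $P\ll\lambda$, so every $M_\nu$ is singular to $P$ there. Hence $D_x(\nu)=\int f\,d\nu/\int f\,d\mu$ a.e. off $Z$, and $L<\infty$ a.e. off $Z$.

On $Z$, $P_\nu=M_\nu$ for all $\nu$. If $\nu,\nu'\in\mathcal V$ are carried by disjoint sets, then $D_x(\nu)D_x(\nu')=0$ a.e. on $Z$. So $S(x)$ is a single point a.e. on $Z$. By Lemma A.1, $P(W)=0$. □

## APPENDIX C

**The derivative in $p$th mean.** We prove Theorem 4. Put $h(x)=D_x(|\delta|)$. Then $|D_x(\delta)|\le\|N_x(\delta)\|\le h(x)$ a.e., and $\int h\,dP\le\|\delta\|$. By (2.3),

$$\|T_x(\mu+\delta)-\mu_x\|\le2\min(h,1),\qquad\|r_x(\delta)\|\le2h\min(h,1).\tag{C.1}$$

If $p\le\frac12$, Jensen's inequality gives $\int h^{2p}dP\le\|\delta\|^{2p}$. If $\frac12\le p\le1$, then $[h\min(h,1)]^p\le h$. This proves the inequality in (a).

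For sharpness, let $\mu$ be uniform in the circle example. Let $J$ be an arc of length at most 1, and let $0<s\le1$. Put $\delta=s(1_J-1_{J+5})\mu$, so $\|\delta\|=2s\mu(J)$. For a.e. $x\in J+1$,

$$D_x(\delta)=s/2,\qquad\|T_x(\mu+\delta)-\mu_x\|=s/(2+s).$$

So the left side of (a) is at least $s^2\mu(J)^{1/p}/6$. Letting $s\to0$ shows that the exponent cannot exceed 2. Shrinking $J$ with $s=1$ shows that it cannot exceed $1/p$.

For (b), put $\delta=\nu-\mu$. Along the segment use the version $[\mu_x+\varepsilon N_x(\delta)]/[1+\varepsilon D_x(\delta)]$, for $0\le\varepsilon<1$. Then (C.1) holds for all $\varepsilon$ off one null set, and

$$\|r_x(\varepsilon\delta)\|/\varepsilon\le2h\min(\varepsilon h,1).$$

The right side tends to 0 a.e., and in mean by dominated convergence. The mean does not depend on the version.

For (c), $\sum_kD_x(|\mu_k-\mu|)$ is integrable, hence finite a.e. Now use (C.1). □

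## APPENDIX D

**The location problem.** We prove Theorem 5. Let $H$ be the distribution of $|\varepsilon_i|$. Under $\beta$, $H$ is Dirichlet with parameter $\alpha$, where $\alpha$ has density $2/[\pi(1+s^2)]$ on $s\ge0$. The signs of the errors are independent fair coin tosses.

Two facts about the Dirichlet are needed (Ferguson, 1973). Given $\theta$ and $x$, $H$ is Dirichlet with parameter $\alpha+\sum_i\delta_{|x_i-\theta|}$. Also, if $H$ is Dirichlet with parameter $\gamma$ of mass $b$, and $B_1,B_2,B_3$ are disjoint, then

$$E\prod_{j=1}^3H(B_j)=\frac{\prod_j\gamma(B_j)}{b(b+1)(b+2)}.\tag{D.1}$$

Let $\Pi_x$ be the posterior of $\theta$ under $\beta$. It is computed in Diaconis and Freedman (1986b). We need only the following.

**LEMMA D.1.** *Lebesgue measure on $\mathbb R^n$ is absolutely continuous with respect to $P$. For Lebesgue almost all $x$, $\Pi_x$ consists of masses at the midpoints $(x_i+x_l)/2$, together with a density*

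$$q_x(\theta)=c(x)\,e^{-\theta^2/2}\prod_i[1+(x_i-\theta)^2]^{-1},\qquad c(x)>0 .$$

**PROOF.** By the urn scheme of Blackwell and MacQueen (1973), the $|\varepsilon_i|$ are all different with probability $1/n!$. Given this event, the errors are independent and standard Cauchy. The event contributes a positive Lebesgue density to $P$, and the term $q_x$ to the posterior. If instead $|\varepsilon_i|=|\varepsilon_l|$ while $x_i\ne x_l$, then $\theta=(x_i+x_l)/2$. □

**PROOF OF THEOREM 5(a).** Let $\mu_k$ and $\mu$ be the joint priors for $(\theta,F)$. By independence, the $P$-integral of $\int(1+|\theta|)\,dN_x(|\mu_k-\mu|)$ is at most $2\eta_k$. These functions of $x$ therefore tend to 0 a.e. So the numerator and denominator of the posterior mean both converge, the denominator to 1. □

**PROOF OF THEOREM 5(b).** *The priors.* A divergent series of positive terms stays divergent when each term is divided by the corresponding partial sum. We may therefore decrease the $\eta_k$ so that $\eta_k\to0$, keeping $\sum\eta_k=\infty$. For the same reason, there are $w_k>0$ with

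$$\sum w_k^2=\infty,\qquad\eta_k/w_k^2\to\infty.\tag{D.2}$$

Draw independent standard normal vectors $y_k\in\mathbb R^3$. Fix $(x_1,x_2,x_3)$ and an open interval $J$ with rational endpoints. Consider the event that some $t_k\in J$ satisfies

$$|y_{kj}-(x_j-t_k)|\le w_k/2\quad\text{for }j=1,2,3.\tag{D.3}$$

Its probability is at least a positive constant times $w_k^2$. To see this, require $x_1-y_{k1}\in J$ and take $t_k=x_1-y_{k1}$. By the second Borel–Cantelli lemma, the event occurs infinitely often almost surely.

By Fubini's theorem, we can fix the $y_k$ so that this happens for Lebesgue almost all $(x_1,x_2,x_3)$ and all $J$. For such $x$ and every real $t$, there is a subsequence along which (D.3) holds with $t_k\to t$.

Let $B_{kj}$ be the set of $s\ge0$ within $w_k$ of $|y_{kj}|$. If these three intervals are disjoint, put

$$g_k(H)=\eta_kw_k^{-3}\prod_{j=1}^3H(B_{kj}).$$

Otherwise put $g_k=0$. Let $\beta_k$ be proportional to $(1+g_k)\beta$. Since $\alpha(B_{kj})\le4w_k/\pi$, (D.1) gives $\int g_k\,d\beta\le\eta_k(4/\pi)^3/6<\eta_k/2$. Hence $\|\beta_k-\beta\|\le2\int g_k\,d\beta\le\eta_k$.

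*The posteriors.* Fix $n\ge3$ and $x\in\mathbb R^n$ outside the exceptional sets above. We may assume its coordinates are linearly independent over the rationals. Fix $t$ outside their rational span, and pass to a subsequence along which (D.3) holds with $t_k\to t$.

The intervals $B_{kj}$ shrink to the three distinct points $|x_j-t|$, so they are eventually disjoint. Let $m_{kj}(\theta)$ be the number of $i$ with $|x_i-\theta|\in B_{kj}$. By (D.1), the posterior of $\theta$ under $\beta_k$ is proportional to

$$\Big\{1+c_k\prod_{j=1}^3[\alpha(B_{kj})+m_{kj}(\theta)]\Big\}\,\Pi_x(d\theta),\qquad c_k=\frac{\eta_kw_k^{-3}}{(n+1)(n+2)(n+3)}.\tag{D.4}$$

Expand the product. Its main term is $u_k=m_{k1}m_{k2}m_{k3}$. By (D.3), $u_k(\theta)\ge1$ when $|\theta-t_k|\le w_k/2$. So $\int u_k\,d\Pi_x$ is at least a positive constant times $w_k$.

Each other term, multiplied by $1+|\theta|$, has $\Pi_x$-integral $O(w_k^2)$. Indeed, the $m_{kj}$ eventually vanish at all midpoints, because $t$ is outside the rational span of the $x_i$. Also $m_{kj}\le n$, $\int m_{kj}\,d\theta\le4nw_k$, and $(1+|\theta|)q_x(\theta)$ is bounded. A term containing both an $\alpha$ factor and an $m$ factor therefore contributes $O(w_k^2)$. The term with three $\alpha$ factors contributes $O(w_k^3)$.

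By (D.2), $c_kw_k\to\infty$, so the constant 1 in (D.4) is negligible too. Thus the posterior differs from $u_k\Pi_x/\int u_k\,d\Pi_x$ by a signed measure whose variation, weighted by $1+|\theta|$, tends to 0. Here we use that the sets $\{u_k>0\}$ are uniformly bounded.

*The limit.* It remains to show that $\{u_k>0\}$ shrinks to $\{t\}$. Any limit point $\theta$ of these sets satisfies $|x_{i(j)}-\theta|=|x_j-t|$ for $j=1,2,3$ and some indices $i(j)$. That is,

$$\theta=x_{i(j)}+s_j(t-x_j),\qquad s_j=\pm1 .$$

The three signs agree, since $t$ is outside the rational span of the $x_i$.

If the common sign is $-1$, the sums $x_{i(j)}+x_j$ are equal. By rational independence, one sum of two coordinates would then involve each of $x_1,x_2,x_3$, which is impossible.

So the common sign is $+1$, and $x_{i(1)}-x_1=x_{i(2)}-x_2$. The coefficient of $x_1$ on the right is nonnegative. This forces $i(1)=1$, and hence $\theta=t$.

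Along the subsequence, therefore, the posterior of $\theta$ converges to $\delta_t$ and $\hat\theta(\beta_k,x)\to t$. Only countably many $t$ were excluded, and the set of limit points is closed. So every real number is a limit point. □
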